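\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{Eigensets and the asymptotics of reachable sets\\ of bilinear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An eigenset of a bilinear control system in $\R^d$ is a nontrivial compact set $D$ whose reachable sets satisfy $\oo_t(D)=e^{tR}D$. For irreducible systems, in particular those accessible on the sphere, we describe $e^{-tR}\oo_t(K)$ as $t\to\infty$ for every compact set $K\not\subset\{0\}$. These sets converge to an eigenset if areas grow at an exponential rate smaller than $2R$, or if the system is positive. In general they approach an almost periodic family of sets. This family is periodic for $d\le3$ and need not be quasi-periodic for $d\ge4$. If the control matrices are 2-transitive (a generic condition on $4d-4$ or more matrices) and the control range is generic in the sense of Baire, then the eigenset is unique up to real multiples and unions, and convergence always holds.
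\end{abstract}

\section{Introduction}

Let $\Sigma$ be the bilinear control system
\begin{equation}\label{system}
\dot x=F(u(t))x,\qquad F(u)=A+\sum_{i=1}^m u_iB_i,\qquad x\in\R^d,
\end{equation}
whose controls are the measurable functions with values in a nonempty compact convex set $U\subset\R^m$. Write $\oo_t(K)$ for the set reached from $K$ at time exactly $t$. Viscovini \cite{V} proved that if the projection of $\Sigma$ to the unit sphere is accessible, then $\Sigma$ has an \emph{eigenset}: a compact set $D\not\subset\{0\}$ with $\oo_t(D)=e^{tR}D$ for some $R\in\R$ and all $t>0$.

This is the existence part of a Perron--Frobenius theorem for the maps $\oo_t$. Here we address the other two parts, convergence and uniqueness. Let $R$ be the maximal exponential growth rate of lengths, and $R_2\le 2R$ that of areas. We assume that the solution matrices are $O(e^{tR})$. This follows from irreducibility, and so from Viscovini's hypothesis. Under this assumption we prove the following, all limits being in the Hausdorff metric.

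\begin{enumerate}
\item For every nonempty compact $K$, the sets $e^{-tR}\oo_t(K)$ approach an almost periodic family $D_K(t)$. The family is a union of trigonometric curves, each with at most $d/2$ frequencies. It is periodic if $d\le3$ (Theorem \ref{thmMain}). For every $d\ge4$ there is an accessible system for which it is not even quasi-periodic (Example \ref{exInfinite}).

\item If $R_2<2R$, or if $\Sigma$ preserves a pointed polyhedral cone with nonempty interior, then
\begin{equation}\label{limit}
\lim_{t\to\infty}e^{-tR}\oo_t(K)
\end{equation}
exists for every nonempty compact $K$. The limit is an eigenset or $\{0\}$, and it is an eigenset if $\Sigma$ is irreducible and $K\not\subset\{0\}$. There is no restriction on $m$ or on the shape of $U$. We also give a necessary and sufficient condition for all the limits \eqref{limit} to exist (Theorem \ref{thmConv}).

\item Let $d\geq 2$ and let $B_1,\dots,B_m$ be 2-transitive, as is generic for $m\ge4d-4$. Then, for every $A$, the inequality $R_2<2R$ holds for an open dense set of convex bodies $U$ that includes all smooth ones. For a residual set of bodies there is one eigenset $D$ such that every eigenset, and every limit \eqref{limit}, has the form $\alpha D\cup\beta D$ with $\alpha,\beta\in\R$ (Theorem \ref{thmGeneric}). In particular this holds for a generic compact convex set of matrices $F(U)$.
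\end{enumerate}

Nonzero multiples and finite unions of eigensets with the same $R$ are eigensets, so the uniqueness in the last statement is the most one can ask for. That statement needs some hypothesis on the $B_i$, since convergence fails on an open set of single-input systems (Example \ref{exOpen}).

Earlier work mainly concerns stationary objects. Barabanov \cite{B} constructed invariant norms for irreducible systems. The dual invariant convex bodies, in discrete time, are due to Dranishnikov, Konyagin and Protasov \cite{P96}. Wirth \cite{W} introduced the limit semigroup, which consists of all accumulation points of normalized solution matrices. Protasov \cite{P} extended the existence of eigensets to arbitrary systems and determined the possible exponents. (That preprint is quoted from memory, and no proof below depends on it.) We claim no novelty for existence. Sufficient conditions for the uniqueness of Barabanov norms were given by Morris \cite{M2} and by Chitour, Gaye and Mason \cite{CGM}; the condition $R_2<2R$ is a continuous-time form of Morris's rank one property. Theorems of Poincar\'e--Bendixson type for individual trajectories appear in \cite{CGM,BM}. For irreducible Metzler matrices, Calvez, Gabriel and Gaubert \cite{CGG} built an eigenfunction of the associated Hamilton--Jacobi equation and obtained the logarithmic growth rate of the value function.

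Our convergence theorem is modelled on Fathi's theorem on the Lax--Oleinik semigroup \cite{F}, and the generic statement on Ma\~n\'e's theorem on minimizing measures \cite{Ma}. In weak KAM theory one can absorb a delay by running along an extremal \emph{curve} slightly more slowly, as in Davini and Siconolfi \cite{DS}. For \eqref{system} the slower curve is usually not a trajectory. We slow down the \emph{control} instead, which is always admissible, and compute the effect by averaging. In the limit the effect is a rotation of a certain subspace, and it vanishes when that subspace is a line. The subspace comes from a splitting theorem of Morris \cite{M1}, which we reprove in the form needed.

Section \ref{prelim} fixes notation and recalls the basic growth estimates. Section \ref{main} has four parts: the group that governs the large-time behaviour (\ref{secGroup}), the particular case of a recurrent control (\ref{secFrames}), the general case (\ref{secGeneral}), and generic uniqueness followed by examples (\ref{secGeneric}).

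\section{Preliminaries}\label{prelim}

Let $\cU$ be the set of controls $\R\to U$ with the weak* topology, and let $\varphi_u^t$ be the solution matrix of \eqref{system}. The space $\cU$ is compact and metrizable, the shift $\sigma_tu=u(t+\cdot)$ is a continuous flow, and $(t,u)\mapsto\varphi_u^t$ is continuous \cite[Chapter 4]{CK}. Put $\oo^+(K)=\bigcup_{t\ge0}\oo_t(K)$. We write $\|\cdot\|$ for Euclidean norms and the associated operator norms. Covectors are row vectors. A \emph{star set} is a set $D$ with $\lambda D\subset D$ for all $\lambda\in[0,1]$.

The functions $N(t)=\max_u\|\varphi_u^t\|$ and $N_2(t)=\max_u\|\Lambda^2\varphi_u^t\|$ are submultiplicative. Hence the limits
$$R=\lim_{t\to\infty}\frac{\ln N(t)}{t},\qquad R_2=\lim_{t\to\infty}\frac{\ln N_2(t)}{t}$$
exist and equal the corresponding infima over $t>0$. For $d=1$ we have $R_2=-\infty$.

\begin{definition}
The system $\Sigma$ is \emph{irreducible} if no subspace other than $\{0\}$ and $\R^d$ is invariant under all $F(u)$, $u\in U$. It is \emph{nondefective} if $e^{-tR}N(t)$ is bounded for $t\ge0$. It \emph{has a gap} if $R_2<2R$. A compact set $D\not\subset\{0\}$ is an \emph{eigenset with exponent $r$} if $\oo_t(D)=e^{tr}D$ for all $t>0$.
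\end{definition}

The following facts are known \cite{B,W}. We include a short proof.

\begin{proposition}\label{propKnown}
If the projection of $\Sigma$ to the sphere is accessible, then $\Sigma$ is irreducible. If $\Sigma$ is irreducible, then it is nondefective. For fixed $A,B_1,\dots,B_m$, the number $R_2$ is upper semicontinuous in $U$, and $R$ is continuous at every $U$ that gives an irreducible system.
\end{proposition}

\begin{proof}
A proper nonzero invariant subspace confines some projected orbits to a set with empty interior. This proves the first claim.

Let $\Sigma$ be irreducible and $x\ne0$. A covector that annihilates $\oo_s(x)$ for all $s\in[0,1]$ annihilates, by differentiation, all vectors $F(u_k)\cdots F(u_1)x$ with $k\ge0$ and $u_j\in U$. So it is zero. By compactness there is $c>0$ such that, for all unit $x$ and $p$, some $y\in\bigcup_{0\le s\le1}\oo_s(x)$ has $|py|\ge c$.

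Take $g=\varphi_u^t$ with $\|g\|=N(t)$, and a unit covector $p$ with $\|gy\|\ge N(t)|py|$ for all $y$. We see that the norm of any vector can be multiplied by at least $cN(t)$ in a time between $t$ and $t+1$. Iterating gives $\ln(cN(t))\le tR+|R|$, so
$$0\le \frac{\ln N(t)}t-R\le\frac{|R|-\ln c}{t}.$$
Thus $\Sigma$ is nondefective.

By Gronwall's inequality the set $\{\varphi_u^t:u\in\cU\}$ depends continuously on $U$, uniformly for bounded $t$. So the last estimate holds near $U$ with $c/2$ in place of $c$. As $|R|\le\max_{u\in U}\|F(u)\|$, it shows that $R$ is locally a uniform limit of continuous functions. Finally, $R_2$ is an infimum of continuous functions.
\end{proof}

Suppose that $\Sigma$ is arbitrary and that $e^{-tr}\oo_t(K)$ stays bounded without tending to $\{0\}$. The matrices $e^{-tr}\varphi_u^t$ are then uniformly bounded on the invariant subspace spanned by $\oo^+(K)$. The restriction of $\Sigma$ to this subspace is therefore nondefective with growth rate $r$. So every eigenset of every system belongs to a nondefective restriction, and all eigensets of an irreducible system have exponent $R$.

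\emph{From now on $\Sigma$ is nondefective.} Put $M(u)=F(u)-R\,\Id$, let $\Phi_u(t,s)$ be the transition matrix of $\dot x=M(u(t))x$ from time $s$ to time $t$, and set
$$\cS_t=\{\Phi_u(t,0):u\in\cU\},\qquad t\ge0.$$
Products of sets are taken elementwise. Then $\cS_{t+s}=\cS_t\cS_s$ and $e^{-tR}\oo_t(K)=\cS_tK$. The formula
$$|x|=\sup\{\|gx\|:t\ge0,\ g\in\cS_t\}$$
defines a norm whose operator norm satisfies $|g|\le1$ on every $\cS_t$. Hausdorff distances $d_H$ between sets of vectors or matrices refer to $|\cdot|$.

\section{Main results}\label{main}

\subsection{The group $\T$}\label{secGroup}

The nonempty compact subsets of $\{g:|g|\le1\}$ form a compact metric space, on which the product of sets is 1-Lipschitz in each factor. Let $\T$ be the set of accumulation points of $\cS_t$ in this space as $t\to\infty$. Each $\theta\in\T$ is thus a set of matrices, and the union of these sets is Wirth's limit semigroup. The next lemma is a standard argument on compact semigroups.

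\begin{lemma}\label{lemGroup}
$\T$ is a compact abelian group under the product of sets. There is a continuous homomorphism $t\mapsto\cE_t$ from $\R$ onto a dense subgroup of $\T$ such that
$$\cS_t\theta=\theta\cS_t=\cE_t\theta\quad(t\ge0,\ \theta\in\T),\qquad\lim_{t\to\infty}d_H(\cS_t,\cE_t)=0.$$
Every $\theta\in\T$ is connected and contains a nonzero matrix.
\end{lemma}

\begin{proof}
By continuity of the product, $\T$ is a compact commutative semigroup and $\cS_t\theta=\theta\cS_t\in\T$. Let $\theta=\lim\cS_{t_n}$ and $\eta=\lim\cS_{s_n}$. Passing to subsequences, we may assume that $s_n-t_n\to\infty$ and $\cS_{s_n-t_n}\to\zeta$. Then $\theta\zeta=\eta$, so $\T$ is a group. Translations and their inverses are 1-Lipschitz. Hence $d_H$ is translation invariant on $\T$, and inversion is continuous.

Let $\cE$ be the identity of $\T$. For $t\ge0$ put $\cE_t=\cS_t\cE$, and let $\cE_{-t}$ be its inverse in $\T$. This defines a continuous homomorphism. The function $d_H(\cS_t,\cS_t\cE)$ is nonincreasing, and it tends to $0$ along any sequence with $\cS_{t_n}\to\cE$. So it tends to $0$, which also gives density.

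Finally, each $\cS_t$ is a continuous image of the convex set $\cU$ and contains a matrix with $\|g\|\ge1$. Connectedness and the latter property pass to Hausdorff limits.
\end{proof}

We keep the notation $\cE=\cE_0$.

\begin{definition}
A \emph{rotation} of $\Sigma$ is a continuous map $\rho:\R\to M_{d\times d}(\R)$ with $\rho(t+s)=\rho(t)\rho(s)$ and $\rho(t)\in\cE_t$ for all $s,t$. The image of the projection $\rho(0)$ is denoted by $V_\rho$.
\end{definition}

On $V_\rho$ a rotation is a bounded one-parameter group, so it is orthogonal for some inner product. In particular $\rho$ is a trigonometric polynomial with at most $\frac12\dim V_\rho$ positive frequencies.

\subsection{A particular case: recurrent controls}\label{secFrames}

\begin{definition}
Let $v\in\cU$, $0\le k\le d$, $X\in M_{d\times k}(\R)$ and $Y\in M_{k\times d}(\R)$, with $YX=\Id_k$. Put
$$X(t)=\Phi_v(t,0)X,\quad Y(t)=Y\Phi_v(0,t),\quad \Delta(t,s)=\Phi_v(t,s)-X(t)Y(s).$$
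For $k=0$ the product $X(t)Y(s)$ is zero. We call $(v,X,Y)$ a \emph{frame of rank $k$} if:
\begin{itemize}
\item[(F1)] $X(t)$ and $Y(t)$ are bounded on $\R$, and there are $c,\gamma>0$ with $|\Delta(t,s)|\le ce^{-\gamma(t-s)}$ for all $t\ge s$;
\item[(F2)] $(\sigma_{T_j}v,X(T_j),Y(T_j),\cE_{T_j})\to(v,X,Y,\cE)$ for some sequence $T_j\to\infty$;
\item[(F3)] the limit $\Omega=\lim_{T\to\infty}\frac1T\int_0^TY(t)M(v(t))X(t)\,dt$ exists.
\end{itemize}
\end{definition}

By (F2) we have $X(T_j+t)\to X(t)$ for every $t$. So (F1) and Lemma \ref{lemGroup} give
\begin{equation}\label{XY}
X(t)Y(s)=\lim_j\Phi_v(T_j+t,s)\in\cE_{t-s}\qquad(s,t\in\R).
\end{equation}
This matrix has norm at most $1$ and sends $X(s)z$ to $X(t)z$. Since $s$ and $t$ are arbitrary,
\begin{equation}\label{iso}
|X(t)z|=|Xz|\qquad(t\in\R,\ z\in\R^k).
\end{equation}

The part of the next lemma that concerns (F1) is a continuous-time version of \cite[Theorem 2.1]{M1}.

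\begin{lemma}\label{lemFrame}
Every nonempty closed shift-invariant set $Z\subset\cU$ contains the control of some frame.
\end{lemma}

\begin{proof}
We may assume that $Z$ is minimal. Let $\mathcal G$ be the set of limits of sequences $\Phi_{v_n}(t_n,0)$ with $v_n\in Z$ and $t_n\to\infty$. Let $k$ be the least rank of a matrix in $\mathcal G$.

\emph{All matrices of $\mathcal G$ have rank $k$.} Given $\epsilon>0$, there is $\tau>0$ such that the relatively open set of $v\in Z$ for which $\Phi_v(\tau,0)$ is at distance less than $\epsilon$ from a matrix of rank at most $k$ is nonempty. By minimality and compactness, every forward orbit in $Z$ enters this set within a fixed time $\tau'$. Forward transition matrices have norm at most $1$. So for all $v\in Z$ and $t\ge\tau+\tau'$, the matrix $\Phi_v(t,0)$ is within $\epsilon$ of a matrix of rank at most $k$. The claim follows.

\emph{Condition} (F1). Fix $v\in Z$ and choose $t_n\to\infty$ with $\Phi_v(t_n,0)\to G_+$ and $\Phi_v(0,-t_n)\to G_-$. Then $G_+G_-\in\mathcal G$ has rank $k$, so $C_+G_+G_-C_-=\Id_k$ for suitable matrices $C_\pm$. Put $X=G_-C_-$ and $Y=C_+G_+$. The functions
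$$X(t)=\lim_n\Phi_v(t,-t_n)C_-,\qquad Y(t)=\lim_nC_+\Phi_v(t_n,t)$$
are bounded on $\R$.

Take any sequences with $b_n-a_n\to\infty$. Along a subsequence we have $\Phi_v(b_n,a_n)\to G\in\mathcal G$, $(X(a_n),Y(a_n))\to(X_-,Y_-)$ and $(X(b_n),Y(b_n))\to(X_+,Y_+)$. These limits satisfy
$$GX_-=X_+,\qquad Y_+G=Y_-,\qquad Y_+X_+=\Id_k.$$
As $G$ has rank $k$, its image equals that of the projection $X_+Y_+$. Hence $G=X_+Y_+G=X_+Y_-$. This shows that $\Delta(t,s)\to0$ uniformly as $t-s\to\infty$. Since $\Delta(t,r)\Delta(r,s)=\Delta(t,s)$ and $\Delta(t,s)$ is bounded for $t\ge s$, the decay is exponential.

\emph{Conditions} (F2) \emph{and} (F3). Consider the continuous flow
$$(v,X,Y,\theta)\mapsto(\sigma_tv,X(t),Y(t),\cE_t\theta).$$
The orbit of $(v,X,Y,\cE)$ has compact closure, and every point of the closure satisfies $YX=\Id_k$ and (F1). The closure carries an invariant probability measure, and $\int_0^1Y(t)M(v(t))X(t)\,dt$ is a continuous function on it. By the theorems of Poincar\'e and Birkhoff for the time-one map, almost every point satisfies (F2) and (F3).
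\end{proof}

The central step is to compute what happens when the control of a frame is stretched from $[0,T]$ to $[0,T+s]$.

\begin{lemma}\label{lemStretch}
For every frame, $\rho(s)=Xe^{s\Omega}Y$ is a rotation.
\end{lemma}

\begin{proof}
The group law follows from $YX=\Id_k$, so we must show that $\rho(s)\in\cE_s$. Fix $s\in\R$. For $T>|s|$ put $\epsilon=s/T$ and
$$w(t)=v\Big(\frac t{1+\epsilon}\Big),\qquad\Psi(t)=\Phi_w((1+\epsilon)t,0).$$
Since $w\in\cU$, we have $|\Psi(t)|\le1$ for $t\ge0$, and $\Psi(T)\in\cS_{T+s}$. Writing $M_t=M(v(t))$, we have $\dot\Psi=(1+\epsilon)M_t\Psi$. By variation of constants,
$$\Psi(t)=\Phi_v(t,0)+\epsilon\int_0^t\Phi_v(t,r)M_r\Psi(r)\,dr.$$
So $Q(t)=Y(t)\Psi(t)$ satisfies
\begin{equation}\label{eqQ}
Q(t)=Y+\epsilon\int_0^tY(r)M_r\Psi(r)\,dr,
\end{equation}
and (F1) gives
\begin{equation}\label{eqErr}
\Psi(t)-X(t)Q(t)=\Delta(t,0)+\epsilon\int_0^t\Delta(t,r)M_r\Psi(r)\,dr=O(e^{-\gamma t}+T^{-1}).
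\end{equation}
The implied constant does not depend on $t\geq 0$ or $T$.

For $\tau\in[0,1]$ set $q_T(\tau)=Q(\tau T)$ and $a_T(\tau)=Y(\tau T)M_{\tau T}X(\tau T)$. By \eqref{eqQ} the functions $q_T$ are uniformly bounded and uniformly Lipschitz. Substituting \eqref{eqErr} in \eqref{eqQ} yields
$$q_T(\tau)=Y+s\int_0^\tau a_T(r)q_T(r)\,dr+O(T^{-1}).$$
The $a_T$ are uniformly bounded, and $\int_0^\tau a_T\to\tau\Omega$ for each $\tau$ by (F3). Hence $a_T\to\Omega$ weak* in $L^\infty[0,1]$. Every uniform limit point $q$ of the $q_T$, as $T\to\infty$, therefore solves $q(\tau)=Y+s\int_0^\tau\Omega q(r)\,dr$. It follows that $q_T(1)\to e^{s\Omega}Y$.

Now take $T=T_j$ as in (F2). By \eqref{eqErr}, $\Psi(T_j)\to Xe^{s\Omega}Y$, while $\cS_{T_j+s}\to\cE_s$. Thus $\rho(s)\in\cE_s$.
\end{proof}

\subsection{The general case}\label{secGeneral}

Any long control comes close to the control of a frame at some intermediate time. This reduces the general case to the previous one.

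\begin{proposition}\label{propFactor}
Let $g\in\theta\in\T$. There are a frame $(v,X,Y)$, elements $\theta_1,\theta_2\in\T$ with $\theta_1\theta_2=\theta$, and matrices $g_i\in\theta_i$ such that $g=g_2XYg_1$.
\end{proposition}

\begin{proof}
Write $g=\lim\Phi_{u_n}(t_n,0)$ with $t_n\to\infty$ and $\cS_{t_n}\to\theta$. The set
$$Z=\bigcap_{L>0}\overline{\{\sigma_au_n:n\ge L,\ L\le a\le t_n-L\}}$$
is nonempty, closed and shift-invariant. By Lemma \ref{lemFrame} there is a frame $(v,X,Y)$ with $v\in Z$. Along a subsequence, $\sigma_{a_n}u_n\to v$ with $a_n\to\infty$ and $t_n-a_n\to\infty$. We may also assume that
$$\cS_{a_n}\to\theta_1,\qquad\cS_{t_n-a_n}\to\theta_2,\qquad\Phi_{u_n}(a_n,0)\to g_1\in\theta_1.$$
Then $\theta_1\theta_2=\theta$.

For fixed $T>0$, Lemma \ref{lemGroup} gives $\cS_{t_n-a_n-T}\to\theta_2\cE_{-T}$. A limit point $L_T$ of $\Phi_{u_n}(t_n,a_n+T)$ therefore lies in $\theta_2\cE_{-T}$, and $g=L_T\Phi_v(T,0)g_1$. Let $T=T_j\to\infty$ as in (F2). Then $\Phi_v(T_j,0)\to XY$ by \eqref{XY}, and any limit point $g_2$ of $L_{T_j}$ lies in $\theta_2$.
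\end{proof}

\begin{lemma}\label{lemPeriod}
Let $\eta\in\T$ satisfy $z\in\eta z$ for every rotation $\rho$ and every $z\in V_\rho$. Then $\theta K\subset\eta\theta K$ for all $\theta\in\T$ and $K\subset\R^d$.
\end{lemma}

\begin{proof}
Let $x\in K$, and factor $g\in\theta$ as in Proposition \ref{propFactor}. The vector $z=XYg_1x$ lies in $\cE\theta_1x=\theta_1x$. It also lies in $V_\rho$, where $\rho$ is the rotation of Lemma \ref{lemStretch}. Hence $gx=g_2z\in\theta_2\eta z\subset\theta_2\eta\theta_1x=\eta\theta x$.
\end{proof}

\begin{theorem}\label{thmMain}
Let $\Sigma$ be nondefective, for instance irreducible or accessible on the sphere. For a nonempty compact $K\subset\R^d$ and $t\in\R$, put $D_K(t)=\cE_tK$.
\begin{enumerate}
\item[(a)] The map $D_K$ is almost periodic, $\oo_s(D_K(t))=e^{sR}D_K(t+s)$ for $s\ge0$, and
$$\lim_{t\to\infty}d_H\big(e^{-tR}\oo_t(K),D_K(t)\big)=0$$
uniformly over the sets $K$ contained in a fixed ball.
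\item[(b)] For every $y_0\in D_K(t_0)$ there is a curve
$$y(t)=a_0+\sum_{1\le j\le d/2}(a_j\cos\omega_jt+b_j\sin\omega_jt)$$
with $y(t_0)=y_0$ and $y(t)\in D_K(t)$ for all $t\in\R$.
\item[(c)] The set $\overline{\bigcup_tD_K(t)}$ is $\{0\}$ or an eigenset with exponent $R$, and every eigenset with exponent $R$ arises in this way. If $\oo^+(K)$ spans $\R^d$, then no $D_K(t)$ equals $\{0\}$.
\item[(d)] If $d\le3$, there is $T>0$ such that $D_K(t+T)=D_K(t)$ for all $K$ and $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The map $D_K$ is the continuous function $\theta\mapsto\theta K$ on a compact group, evaluated along a one-parameter subgroup. So it is almost periodic. The other claims are immediate from Lemma \ref{lemGroup}.

(b) Write $y_0=gx$ with $g\in\cE_{t_0}$ and $x\in K$. Factor $g$ as in Proposition \ref{propFactor}, and let $\rho$ be the rotation of the frame. Then $y(t)=g_2\rho(t-t_0)g_1x$ has the required form and lies in $\theta_2\cE_{t-t_0}\theta_1K=D_K(t)$.

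(c) The closure equals the compact set $\bigcup_{\theta\in\T}\theta K$. It is fixed by $\cS_t$, because multiplication by $\cS_t$ permutes $\T$. If $D$ is an eigenset with exponent $R$, then $\theta D=D$ for all $\theta$, so $D$ arises from $K=D$. If $D_K(t)=\{0\}$, then $\cE_t\cS_sK=\cS_s\cE_tK=\{0\}$ for all $s\ge0$. So a nonzero matrix of $\cE_t$ vanishes on $\oo^+(K)$, and this set cannot span $\R^d$.

(d) It suffices to find $T>0$ such that Lemma \ref{lemPeriod} applies to both $\cE_T$ and $\cE_{-T}$. A constant rotation satisfies the condition of that lemma for every $T$. So we may assume that there is a nonconstant rotation $\rho_0$. As $d\le3$, it has a period $T>0$.

If $\rho_0$ can be chosen with $V_{\rho_0}=\R^d$, then $\Id=\rho_0(\pm T)\in\cE_{\pm T}$ and we are done. Otherwise $V_\rho$ is a plane for every nonconstant rotation $\rho$, and it shares a line with $V_{\rho_0}$. Given $z\in V_\rho$, we can thus choose $a$ with $\rho(a)z\in V_{\rho_0}$. Then
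\[z=\rho(-a)\rho_0(\pm T)\rho(a)z\in\cE_{\pm T}z.\qedhere\]
\end{proof}

Call $\Sigma$ \emph{convergent} if the limit \eqref{limit} exists for every nonempty compact $K$. The limit then equals $\theta K$ for every $\theta\in\T$. By part (c) it is an eigenset or $\{0\}$, and it is an eigenset if $\Sigma$ is irreducible and $K\not\subset\{0\}$.

\begin{theorem}\label{thmConv}
Let $\Sigma$ be nondefective. Each of the following conditions implies that $\T$ is trivial, and hence that $\Sigma$ is convergent:
\begin{enumerate}
\item[(i)] $R_2<2R$;
\item[(ii)] $\oo^+(\mathcal C)\subset\mathcal C$ for some closed pointed polyhedral cone $\mathcal C$ with nonempty interior (for example, all $F(u)$ are Metzler matrices);
\item[(iii)] $d=2$ and no $F(u)$, $u\in U$, has a nonreal eigenvalue with real part $R$.
\end{enumerate}
In general, $\Sigma$ is convergent if and only if every compact set $C$ that satisfies $\oo_t(C)=e^{tR}C$ for one $t>0$ satisfies it for all $t>0$.
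\end{theorem}

\begin{proof}
Suppose that the rotation of every frame is constant. By Proposition \ref{propFactor}, each $g\in\cE$ can be written $g=g_2\rho(0)g_1=g_2\rho(t)g_1$, so $g\in\cE_t$. Thus $\cE\subset\cE_t$ for all real $t$. Multiplying $\cE\subset\cE_{-t}$ by $\cE_t$ gives the opposite inclusion, so $\T$ is trivial. We check that the rotations of frames are constant in each case.

(i) All matrices in members of $\T$ have rank at most $1$. So $\dim V_\rho\le1$, and $\rho$ is constant.

(ii) Each $\rho(t)$ maps $\mathcal C$ into itself. The cone $\mathcal C\cap V_\rho=\rho(0)\mathcal C$ is pointed and polyhedral, it spans $V_\rho$, and $\rho$ acts on it by automorphisms. By continuity $\rho(t)$ preserves each of its finitely many extreme rays, and by boundedness it fixes them pointwise. These rays span $V_\rho$.

(iii) Only frames of rank $2$ need attention. For them, \eqref{iso} says that $\Phi_v(t,0)$ lies in the isometry group of $|\cdot|$. This compact group preserves an inner product, for which $M(v(t))$ is then skew-symmetric almost everywhere. The hypothesis forces $M(v(t))=0$ almost everywhere, so $\Omega=0$.

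We turn to the last statement. If $\Sigma$ is convergent and $t\mapsto\cS_tC$ is periodic, then this map is constant.

Conversely, suppose that $\Sigma$ is not convergent, so that $\theta K$ depends on $\theta$ for some $K$. By Lemma \ref{lemPeriod} there are a rotation $\rho$ and $z\in V_\rho$ such that $H=\{\eta\in\T:z\in\eta z\}$ is a proper subset of $\T$. It contains $\cE$ and is a closed subsemigroup of a compact group, so it is a subgroup. Choose a nontrivial continuous character $\chi$ of $\T$ that equals $1$ on $H$. Then $\chi(\cE_t)=e^{i\omega t}$, and $\omega\ne0$ by density. The compact set $C=\bigcup_{\chi(\theta)=1}\theta z$ contains $z$ and satisfies
$$\cS_tC=\bigcup_{\chi(\theta)=e^{i\omega t}}\theta z.$$
This set equals $C$ for $t=2\pi/|\omega|$, but does not contain $z$ for $t=\pi/|\omega|$.
\end{proof}

For a convergent system, $e^{-tR}\max_u\psi(\varphi_u^tx)$ has a limit for every continuous $\psi$ that is positively homogeneous of degree one. In case (ii) this refines the logarithmic asymptotics of \cite[Corollary 2]{CGG}.

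\subsection{Generic uniqueness}\label{secGeneric}

Throughout this subsection $d\ge2$. We begin with a criterion for uniqueness.

\begin{lemma}\label{lemUnique}
Let $\Sigma$ be irreducible with $\T$ trivial. Suppose that there is a rank one projection $P=xp\in\cE$ such that $\cE\setminus\{0\}\subset\cE P\cE$. Then $D=\cE x$ is a star set and an eigenset. Moreover, for every nonempty compact $K$ there are $\alpha,\beta\in\R$ with $\cE K=\alpha D\cup\beta D$.
\end{lemma}

\begin{proof}
Since $\cE$ is connected, $I=\{pgx:g\in\cE\}$ is a compact interval containing $1$. It is closed under multiplication, because $(pgx)(pg'x)=p(gPg')x$. Hence $I\subset[-1,1]$.

Suppose that $I=\{1\}$. For $g\in\bigcup_t\cS_t$ we have $gP\in\cE$, so $pgx=1$. The vectors $gx-x$ then span an invariant subspace of $\ker p$, which must be zero. But then $\R x$ is invariant, a contradiction. So $I$ contains an interval $[1-\delta,1]$ with $\delta>0$, and hence all of $[0,1]$.

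As $PgP=(pgx)P$, it follows that $\lambda P\in\cE$ for $\lambda\in[0,1]$. Thus $\lambda D=\cE\lambda Px\subset D$. Also $0\in\cE P\cE$, so $\cE=\cE P\cE$. The set $D$ contains $x$ and is fixed by every $\cS_t$, so it is an eigenset. Finally, $\cE K$ is the union of the sets $\lambda D$ over $\lambda$ in the compact set $p\cE K\subset\R$. Since $D$ is a star set, the largest and smallest values of $\lambda$ suffice.
\end{proof}

\begin{definition}
The matrices $B_1,\dots,B_m$ are \emph{2-transitive} if no nonzero matrix $Q$ of rank at most $2$ satisfies $\tr(B_iQ)=0$ for all $i$.
\end{definition}

The term comes from the theory of operator spaces \cite{DMR}. Any basis of $M_{d\times d}(\R)$ is 2-transitive. The nonzero complex matrices of rank at most $2$ form a projective variety of dimension $4d-5$, on which $4d-4$ generic linear forms have no common zero. So for $m\ge4d-4$, all tuples outside a proper algebraic set are 2-transitive.

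Fix $A$ and 2-transitive $B_1,\dots,B_m$. Let $\mathfrak B$ be the space of convex bodies in $\R^m$, that is, of compact convex sets with nonempty interior, with the Hausdorff metric. It is a Baire space. A body is \emph{smooth} if it has a unique supporting hyperplane at each boundary point. The smooth strictly convex bodies are dense in $\mathfrak B$ \cite{S}.

Every $U\in\mathfrak B$ gives an irreducible system. Indeed, a proper nonzero invariant subspace $V$ would be invariant under every $B_i$. Then $Q=xp$, with $0\neq x\in V$ and $p\ne0$ vanishing on $V$, would contradict 2-transitivity.

For $u\in U$, let $\cP(u)$ be the set of rank one projections $P$ such that
$$\tr(M(w)P)\le0=\tr(M(u)P)\qquad\text{for all }w\in U.$$
This is the condition in the maximum principle for extremal trajectories \cite{B,CGM}. The relation $P\in\cP(u)$ is closed.

\begin{lemma}\label{lemSmooth}
Let the $B_i$ be 2-transitive and let $U\in\mathfrak B$ be smooth. Then $\cP(u)$ has at most one element, and it is empty unless $u\in\partial U$. Every frame has rank at most $1$, and every frame $(v,x,p)$ of rank $1$ satisfies $x(t)p(t)\in\cP(v(t))$ for almost all $t$. The system has a gap.
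\end{lemma}

\begin{proof}
If $P\in\cP(u)$, the vector $(\tr(B_iP))_{i}$ is nonzero and is an outer normal to $U$ at $u$. So $u\in\partial U$. If also $P'\in\cP(u)$, smoothness gives $c>0$ with $\tr(B_i(P-cP'))=0$ for all $i$. Then $P=cP'$ by 2-transitivity, and $c=1$ by taking traces.

Let $(v,X,Y)$ be a frame of rank $k\ge1$. Take $z\in\R^k$ with $|Xz|=1$, and a covector $q$ of dual norm $1$ with $qXz=1$. Put $x(t)=X(t)z$ and $p(t)=qXY(t)$. By \eqref{XY} and \eqref{iso}, $p(t)$ has dual norm at most $1$, and $|x(t)|=p(t)x(t)=1$.

For $w\in U$, the function $\tau\mapsto p(t)e^{\tau M(w)}x(t)$ on $[0,\infty)$ is thus maximal at $\tau=0$. Likewise $\tau\mapsto p(t)x(\tau)$ on $\R$ is maximal at $\tau=t$. Differentiating, we obtain $x(t)p(t)\in\cP(v(t))$ for almost all $t$. If $k=1$, then $x(t)p(t)=X(t)Y(t)$, as required. If $k\ge2$, two linearly independent choices of $z$ would give two elements of $\cP(v(t))$ with different images, which is impossible.

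By Proposition \ref{propFactor}, all matrices in members of $\T$ now have rank at most $1$. Hence $e^{-2tR}N_2(t)\to0$. Since $R_2=\inf_{t>0}t^{-1}\ln N_2(t)$, we get $R_2<2R$.
\end{proof}

\begin{theorem}\label{thmGeneric}
Let $d\ge2$, let $A$ be arbitrary and let $B_1,\dots,B_m$ be 2-transitive.
\begin{enumerate}
\item[(a)] The bodies $U$ for which $\Sigma$ has a gap form an open dense set $\mathfrak G\subset\mathfrak B$ containing all smooth bodies. For these bodies $\Sigma$ is convergent.
\item[(b)] For every $U$ in a residual subset of $\mathfrak B$ there is a star set $D$ such that the eigensets of $\Sigma$ are exactly the sets
$$\alpha D\cup\beta D,\qquad(\alpha,\beta)\in\R^2\setminus\{0\},$$
and $e^{-tR}\oo_t(K)$ converges to one of them for every compact $K\not\subset\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Proposition \ref{propKnown}, Lemma \ref{lemSmooth} and Theorem \ref{thmConv}. We prove (b) in two steps.

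\emph{Step 1: Lemma \ref{lemUnique} applies to a dense set of bodies.} Let $U$ be smooth and strictly convex. The sets $\cP(u)$ below always refer to this $U$. Since $\cE\ne\{0\}$, Proposition \ref{propFactor} and Lemma \ref{lemSmooth} provide a frame $(v,x,p)$ of rank $1$. Put $P=xp$. Let $J\subset\R$ be a set of full measure on which $v(t)\in U$ and $x(t)p(t)\in\cP(v(t))$. Define
$$U_0=\overline{v(J)}\subset\partial U,\qquad U'=\conv(U_0\cup U_1),$$
where $U_1$ is a body contained in the interior of $U$. Taking $U_1$ close to $U$, we make $U'$ arbitrarily close to $U$ and ensure that $U'\in\mathfrak G$. All boundary points of $U$ are extreme, so $U'\cap\partial U=U_0$.

The two systems have the same $R$. Indeed $U'\subset U$, while $v$ is admissible for $U'$ and $|x(t)|$ is a positive constant. Both systems have trivial $\T$. So the frames for $U'$ are exactly the frames for $U$ whose controls take values in $U'$. Let $\cE'$ be the set $\cE$ of the system with range $U'$. By \eqref{XY}, $P\in\cE'$ and
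\begin{equation}\label{inIdeal}
x(t)p(t)=\big(x(t)p\big)\,P\,\big(x\,p(t)\big)\in\cE'P\cE'\qquad(t\in\R).
\end{equation}

Let $(v',x',p')$ be any frame of rank $1$ for $U'$. By Lemma \ref{lemSmooth} there is $s$ such that $u_0=v'(s)\in U'$ and $P'=x'(s)p'(s)\in\cP(u_0)$. Then $u_0\in U'\cap\partial U=U_0$, so $v(t_n)\to u_0$ for some $t_n\in J$. Every limit point of the bounded sequence $x(t_n)p(t_n)$ lies in $\cP(u_0)=\{P'\}$. By \eqref{inIdeal}, $P'$ belongs to the compact set $\cE'P\cE'$. By \eqref{XY}, so does
$$x'p'=\big(x'p'(s)\big)\,P'\,\big(x'(s)p'\big).$$
Proposition \ref{propFactor} now gives $\cE'\setminus\{0\}\subset\cE'P\cE'$.

\emph{Step 2: from a dense set to a residual one.} For $U\in\mathfrak B$, let $\mathfrak D(U)$ consist of $\{0\}$ and the eigensets contained in the closed Euclidean unit ball. All these eigensets have exponent $R$. Both $R$ and the sets $\cS_t$ depend continuously on $U$. So $\mathfrak D$ has closed graph, and its values lie in a compact metric space. It is therefore upper semicontinuous with nonempty compact values. By Fort's theorem \cite{Fo}, such a map is also lower semicontinuous at every point of a residual set.

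Let $U\in\mathfrak G$ be a point of lower semicontinuity. Choose bodies $U^{(n)}\to U$ as in Step 1, and let $D_n$ be their star eigensets from Lemma \ref{lemUnique}, scaled so that $\max_{y\in D_n}\|y\|=1$. Along a subsequence $D_n\to D$, where $D$ is a star set and an eigenset for $U$.

Any $C\in\mathfrak D(U)$ is a limit of sets $C_n\in\mathfrak D(U^{(n)})$. Lemma \ref{lemUnique} with $K=C_n$ gives $C_n=\alpha_nD_n\cup\beta_nD_n$, and necessarily $|\alpha_n|,|\beta_n|\le1$. Passing to a limit, $C=\alpha D\cup\beta D$. By scaling, every eigenset has this form. Conversely, these sets are eigensets by linearity when $(\alpha,\beta)\ne0$. The convergence statement follows from (a) and irreducibility.
\end{proof}

Take $A=0$ and let the $B_i$ be a basis of $M_{d\times d}(\R)$. Convex bodies are open and dense among nonempty compact convex sets. So (b) holds for a residual set of compact convex sets of matrices.

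We finish with two examples showing that oscillation does occur. Both rest on the following lemma. For a plane $V\subset\R^d$, let $\Pi_V$ be the orthogonal projection onto $V$, and let $J_V$ be a quarter turn of $V$, extended by zero on $V^\perp$.

\begin{lemma}\label{lemRigid}
Let $F(U)=\conv(\{M_0\}\cup\mathcal M)$ with $\mathcal M$ compact, and suppose that $\langle Lx,x\rangle\le0$ for all $L\in F(U)$ and $x\in\R^d$. Suppose also that, for some plane $V$ and some $\omega\in\R$,
$$\Pi_VM_0=M_0\Pi_V=\omega J_V,\qquad\langle Lx,x\rangle<0\quad(L\in\mathcal M,\ x\in V\setminus\{0\}).$$
Then $\Sigma$ is nondefective with $R=0$. If $K\subset S^{d-1}$ is compact and $K\cap V=\{\xi\}$, then
$$D_K(t)\cap V\cap S^{d-1}=\{e^{t\omega J_V}\xi\}\qquad(t\in\R).$$
\end{lemma}

\begin{proof}
The Euclidean norm never increases along trajectories, and the flow of $M_0$ preserves it on $V$. This proves the first claim.

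Choose $c,\delta>0$ such that $\langle Lx,x\rangle\le-c$ for all $L\in\conv\mathcal M$ and all $x$ in
$$W=\{x:\|x\|\le1,\ \|\Pi_Vx\|\ge1-\delta\}.$$
Along a trajectory put $a(t)=e^{-t\omega J_V}\Pi_Vx(t)$. At each time write $F(u(t))=(1-\lambda)M_0+\lambda L$ with $\lambda\in[0,1]$ and $L\in\conv\mathcal M$. For almost all $t$ with $x(t)\in W$ we have
$$\dot a=\lambda e^{-t\omega J_V}\Pi_V(L-M_0)x,\qquad\frac d{dt}\|x\|^2\le-2c\lambda.$$
So at these times $\|\dot a\|\le-C\frac d{dt}\|x\|^2$, with a fixed constant $C$.

By recurrence in the compact group $\T\times S^1$, there are $t_n\to\infty$ with $\cS_{t_n}\to\cE_t$ and $e^{i\omega t_n}\to e^{i\omega t}$. The flow of $M_0$ then shows that $e^{t\omega J_V}\xi\in D_K(t)$.

Conversely, let $y\in D_K(t)\cap V$ be a unit vector, and write $y=\lim x_n(t_n)$ for trajectories $x_n$ starting in $K$. The losses $\ell_n=1-\|x_n(t_n)\|^2$ tend to $0$. Going backwards from $t_n$, and for as long as $x_n$ stays in $W$, the function $a$ moves by at most $C\ell_n$. As $\|a\|=\|\Pi_Vx_n\|$, the trajectory never leaves $W$ when $n$ is large. Hence
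$$\Pi_Vx_n(0)-e^{-t_n\omega J_V}\Pi_Vx_n(t_n)\to0.$$
In particular $\|\Pi_Vx_n(0)\|\to1$. So $x_n(0)\to\xi$, and $y=e^{t\omega J_V}\xi$.
\end{proof}

\begin{example}\label{exOpen}
Let $d\ge2$, $m=1$ and $U=[-1,1]$, and fix a plane $V$. Take $A+B_1$ close to $J_V-(\Id-\Pi_V)$ and $A-B_1$ close to $-\Id$. Then $A+B_1$ has simple eigenvalues $r\pm i\omega$ close to $\pm i$. After a change of basis close to the identity, $M_0=A+B_1-r\,\Id$ acts as $\omega J_V$ on $V$, preserves $V^\perp$, and is close to $-\Id$ there.

Lemma \ref{lemRigid} applies to the system shifted by $-r\,\Id$, with $\mathcal M=\{A-B_1-r\,\Id\}$ and $K=\{\xi\}$ for a unit vector $\xi\in V$. It shows that $D_K$ is not constant. So convergence fails on a nonempty open set of pairs $(A,B_1)$. The same argument works for all intervals close to $[-1,1]$. Thus the hypothesis on the $B_i$ cannot simply be deleted from Theorem \ref{thmGeneric}.
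\end{example}

\begin{example}\label{exInfinite}
Let $d\ge4$, and view $\mathbb C^2=\R^4$ as a subspace of $\R^d$. For $n\in\{1,2,\dots,\infty\}$, let $\xi_n$ be the unit vector in the direction $(1,1/n)\in\mathbb C^2$, and put $V_n=\mathbb C\xi_n$, with $J_{V_n}$ given by multiplication by $i$. These planes meet pairwise only at $0$. Choose rationally independent real numbers $\omega_n\to0$, put $\omega_\infty=0$, and set
$$M_n=\omega_nJ_{V_n}-(\Id-\Pi_{V_n}).$$
Let $F(U)$ be the convex hull of the compact set formed by all the $M_n$ and the ball $\{L:\|L+\Id\|\le\frac12\}$. This defines a system \eqref{system} with $m=d^2$. It is accessible on the sphere, because $F(U)$ has nonempty interior.

Let $K=\{\xi_n:1\le n\le\infty\}$. For each finite $n$, Lemma \ref{lemRigid} applies with $V=V_n$, with $M_n$ in the role of $M_0$, and with $\mathcal M$ the set of the remaining generators. Hence
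$$D_K(t)\cap V_n\cap S^{d-1}=\{e^{i\omega_nt}\xi_n\}.$$
Suppose that $D_K$ were quasi-periodic, that is, $D_K(t)=f(t\alpha)$ for some $\alpha\in\R^N$ and some continuous $f$ on $(\R/2\pi\mathbb Z)^N$. Some $\omega_n$ lies outside the rational span of the entries of $\alpha$. Kronecker's theorem then gives times $t_j$ with $t_j\alpha\to0$ modulo $2\pi$ and $e^{i\omega_nt_j}\to-1$. It follows that $-\xi_n\in D_K(0)$, a contradiction.

So the bound $d\le3$ in Theorem \ref{thmMain}(d) is sharp. Although each curve in Theorem \ref{thmMain}(b) has at most $d/2$ frequencies, the whole family may require infinitely many independent ones.
\end{example}

\begin{thebibliography}{99}

\bibitem{B} N. E. Barabanov. \emph{Lyapunov indicator of discrete inclusions, I--III}. Automation and Remote Control 49 (1988).

\bibitem{BM} J. Bochi and I. D. Morris. \emph{A Poincar\'e--Bendixson theorem for Bebutov shifts and applications to switched systems}. arXiv:2601.05863.

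\bibitem{CGG} V. Calvez, P. Gabriel and S. Gaubert. \emph{Non-linear eigenvalue problems arising from growth maximization of positive linear dynamical systems}. arXiv:1404.1868.

\bibitem{CGM} Y. Chitour, M. Gaye and P. Mason. \emph{Geometric and asymptotic properties associated with linear switched systems}. arXiv:1409.4524.

\bibitem{CK} F. Colonius and W. Kliemann. \emph{The Dynamics of Control}. Birkh\"auser, 2000.

\bibitem{DMR} K. R. Davidson, L. W. Marcoux and H. Radjavi. \emph{Transitive spaces of operators}. Integral Equations Operator Theory 61 (2008), 187--210.

\bibitem{DS} A. Davini and A. Siconolfi. \emph{A generalized dynamical approach to the large time behavior of solutions of Hamilton--Jacobi equations}. SIAM J. Math. Anal. 38 (2006), 478--502.

\bibitem{F} A. Fathi. \emph{Sur la convergence du semi-groupe de Lax--Oleinik}. C. R. Acad. Sci. Paris S\'er. I 327 (1998), 267--270.

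\bibitem{Fo} M. K. Fort. \emph{Points of continuity of semi-continuous functions}. Publ. Math. Debrecen 2 (1951), 100--102.

\bibitem{Ma} R. Ma\~n\'e. \emph{Generic properties and problems of minimizing measures of Lagrangian systems}. Nonlinearity 9 (1996), 273--310.

\bibitem{M1} I. D. Morris. \emph{A rapidly-converging lower bound for the joint spectral radius via multiplicative ergodic theory}. Adv. Math. 225 (2010); arXiv:0906.0260.

\bibitem{M2} I. D. Morris. \emph{Criteria for the stability of the finiteness property and for the uniqueness of Barabanov norms}. Linear Algebra Appl. 433 (2010), 1301--1311.

\bibitem{P96} V. Yu. Protasov. \emph{The joint spectral radius and invariant sets of the several linear operators}. Fundam. Prikl. Mat. 2 (1996), 205--231.

\bibitem{P} V. Yu. Protasov. \emph{Eigensets of switching dynamical systems}. Preprint.

\bibitem{S} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.

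\bibitem{V} E. C. Viscovini. \emph{Existence of eigensets on bilinear control systems}. arXiv:2409.11194.

\bibitem{W} F. Wirth. \emph{The generalized spectral radius and extremal norms}. Linear Algebra Appl. 342 (2002), 17--40.

\end{thebibliography}

\end{document}
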